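# A short proof of the existence of Henig efficient solutions of vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Capătă's existence theorem for Henig efficient solutions of a vector equilibrium problem on a compact set, under its original semicontinuity, generalized concavity and dual positivity assumptions. The largest dilating cone allowed in that theorem is a half-space, so the assumptions reduce to conditions on one real-valued bifunction. A nearest point in $\mathbb R^n$ then replaces separation in infinite dimensional spaces. The solution obtained is also Henig globally efficient, and it is superefficient when the base of the ordering cone is bounded.

**Keywords** Vector equilibrium problem · Henig efficient solution · Dilating cone · Scalarization · Superefficient solution

## 1 Introduction

In the scalar equilibrium problem of Blum and Oettli [3], one is given $f:A\times B\to\mathbb R$ and looks for $\bar a\in A$ with $f(\bar a,b)\ge0$ for all $b\in B$. Its vector counterpart [1,2], for a bifunction $\varphi:A\times B\to Z$ and a convex cone $C\subseteq Z$, reads

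$$(VEP)\qquad\text{find }\bar a\in A\text{ such that }\varphi(\bar a,b)\notin-C\setminus\{0\}\quad\text{for all }b\in B.$$

Gong [7,8] studied proper efficient solutions of (VEP) and related them to solutions of scalar problems. Kassay and Kolumbán [10] gave sufficient conditions for the solvability of the scalar problem, and Capătă and Kassay [5] treated weak solutions of (VEP). Building on [5], Capătă [4, Sect. 2, Theorem 1] obtained the existence theorem for Henig efficient solutions that we consider here.

The only proof of this theorem known to us is the one in [4]. It covers $A$ by open sets indexed by points of $B$ and interior vectors of a cone, constructs a common interior lower bound for finitely many of those vectors, and applies Eidelheit's separation theorem to a perturbed image of $A$ in $Z^n$. The result of Kassay and Kolumbán is then recovered as a special case [4, Corollary 7].

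Our observation is that this special case already implies the whole theorem. One of the cones over which the assumptions range is a half-space, and its dual cone is a ray. Hence the functional in the concavity assumption, which appears to depend on the data, can be fixed once and for all. The three steps just described become unnecessary.

The other ingredients are known. The scalar statement is that of [10], and we prove it in full by a classical finite dimensional argument (see [6,12,13]). The passage from scalar solutions to proper efficient ones is the easy direction of Gong's scalarization results [7,8]. Half-spaces also occur as extremal cones in Han's work on improvement sets [9, Theorem 1], but we have not seen the reduction above applied to the theorem of [4].

The rest of this section fixes the notation and proves two elementary lemmas. Section 2 contains the proof of the theorem. Section 3, which is not needed for that proof, deals with other solution concepts and with assumptions imposed on a single solid cone.

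Let $E$ and $Z$ be real topological vector spaces, let $A\subseteq E$ and $B$ be nonempty sets, and let $Z^*$ be the topological dual of $Z$. For a set $D\subseteq Z$ and a cone $K\subseteq Z$ we write

$$\operatorname{cone}(D)=\{td\mid t\ge0,\ d\in D\},\qquad K^*=\{z^*\in Z^*\mid z^*\ge0\text{ on }K\}.$$

We denote the convex hull by $\operatorname{co}$, and we put $\Delta_n=\{\mu\in\mathbb R^n_+\mid\mu_1+\dots+\mu_n=1\}$.

A base of $C$ is a nonempty convex set $\mathcal B$ with $C=\operatorname{cone}(\mathcal B)$ and $0\notin\operatorname{cl}\mathcal B$. As in [4], we fix a functional $\ell\in Z^*$ with $r:=\inf\ell(\mathcal B)>0$ and set

$$V_{\mathcal B}=\{z\in Z\mid|\ell(z)|<r/2\}.$$

Such a functional always exists if $Z$ is locally convex. In general it is part of the data, since the theorem is stated in terms of $V_{\mathcal B}$.

Call $U$ *admissible* if it is a convex neighborhood of zero contained in $V_{\mathcal B}$. The corresponding dilating cone is $C_U(\mathcal B)=\operatorname{cone}(\mathcal B+U)$, and its dual cone is denoted by $C_U^*(\mathcal B)$. Note that $V_{\mathcal B}$ is itself admissible.

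**Definition 1** (see [4]) A point $a\in A$ is called:

(i) a *Henig efficient solution* of (VEP) if $\varphi(a,B)\cap(-\operatorname{int}C_U(\mathcal B))=\emptyset$ for some admissible $U$;

(ii) a *Henig globally efficient solution* if $\varphi(a,B)\cap(-K\setminus\{0\})=\emptyset$ for some pointed convex cone $K$ with $C\setminus\{0\}\subseteq\operatorname{int}K$;

(iii) a *superefficient solution* if every neighborhood $V$ of zero contains $\operatorname{cone}(\varphi(a,B))\cap(U-C)$ for some neighborhood $U$ of zero.

**Lemma 1** *Let $H=\{z\in Z\mid\ell(z)>0\}\cup\{0\}$.*

(a) *For every admissible $U$ we have $\ell\in C_U^*(\mathcal B)$, and $\ell>0$ on $\operatorname{int}C_U(\mathcal B)$.*

(b) *For $U=V_{\mathcal B}$ we have $C_U(\mathcal B)=H$ and $C_U^*(\mathcal B)=\{t\ell\mid t\ge0\}$.*

*Proof* Fix $\beta\in\mathcal B$.

(a) Since $\ell>r/2$ on $\mathcal B+U$, we have $C_U(\mathcal B)\subseteq H$. Moreover $0\notin\operatorname{int}H$, because $-t\beta\notin H$ for $t>0$.

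(b) Every $z$ with $\ell(z)>0$ is a positive multiple of a point of $\beta+\ker\ell\subseteq\mathcal B+V_{\mathcal B}$. Thus $C_U(\mathcal B)=H$. A functional $u^*\in H^*$ is nonnegative on the affine subspace $\beta+\ker\ell$, so it vanishes on $\ker\ell$. Therefore $u^*=t\ell$ with $t=u^*(\beta)/\ell(\beta)\ge0$. □

The second lemma is a form of Ville's theorem of the alternative [12]. The use of a nearest point is classical as well [13].

**Lemma 2** *Let $T\subseteq\mathbb R^n$ be a nonempty set such that $\sup_{t\in T}\langle\mu,t\rangle\ge0$ for every $\mu\in\Delta_n$. Then*

$$\sup_{x\in\operatorname{co}T}\ \min_{1\le j\le n}x_j\ge0.$$

*Proof* Let $p$ be a point of least Euclidean norm in the closed convex set $P=\operatorname{cl}(\operatorname{co}T-\mathbb R^n_+)$. Decreasing a coordinate of a point of $P$ keeps it in $P$, so $p$ has no positive coordinate.

For $t\in T$ and $0<s\le1$ we have $\|p+s(t-p)\|^2\ge\|p\|^2$. Expanding, dividing by $s$ and letting $s\to0$ gives

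$$\langle-p,t\rangle\le-\|p\|^2\quad\text{for all }t\in T.$$

If $p\ne0$, a positive multiple of $-p$ belongs to $\Delta_n$ and violates the assumption. Hence $0\in P$. The function $x\mapsto\min_jx_j$ is continuous and nondecreasing in each coordinate, so its supremum over $\operatorname{co}T$ equals its supremum over $P$, which is nonnegative. □

## 2 Existence of Henig efficient solutions of (VEP)

**Definition 2** [11] Let $K\subseteq Z$ be a convex cone. A function $g:A\to Z$ is *$K$-upper semicontinuous* ($K$-usc) if, for every $a\in A$ and every neighborhood $W$ of $g(a)$, we have $g(a')\in W-K$ for all $a'$ in some neighborhood of $a$ in $A$.

The assumptions below are those of [4, Sect. 2, Theorem 1], whose conclusion is the last sentence of our statement.

**Theorem 1** *Let $A$ be compact, let $C$ be a convex cone with base $\mathcal B$, and let $\ell$ and $V_{\mathcal B}$ be as in Sect. 1. Suppose that $\varphi:A\times B\to Z$ satisfies the following conditions:*

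(i) *$\varphi(\cdot,b)$ is $C_U(\mathcal B)$-usc for every $b\in B$ and every admissible $U$;*

(ii) *for all $a_1,\dots,a_m\in A$, $\lambda\in\Delta_m$, $b_1,\dots,b_n\in B$ and every admissible $U$, there is $u^*\in C_U^*(\mathcal B)\setminus\{0\}$ with*

$$\min_{1\le j\le n}\sum_{i=1}^m\lambda_iu^*(\varphi(a_i,b_j))\le\sup_{a\in A}\min_{1\le j\le n}u^*(\varphi(a,b_j));\tag{1}$$

(iii) *there is an admissible $U_0$ such that, for all $b_1,\dots,b_n\in B$ and all $z_1^*,\dots,z_n^*\in C_{U_0}^*(\mathcal B)$ not all zero,*

$$\sup_{a\in A}\sum_{j=1}^nz_j^*(\varphi(a,b_j))\ge0.\tag{2}$$

*Then there is $\bar a\in A$ such that*

$$\ell(\varphi(\bar a,b))\ge0\quad\text{for all }b\in B,\tag{3}$$

*and $\varphi(\bar a,B)\cap(-\operatorname{int}C_U(\mathcal B))=\emptyset$ for every admissible $U$. In particular, (VEP) has a Henig efficient solution.*

*Proof* Put $f=\ell\circ\varphi$. Each $f(\cdot,b)$ is upper semicontinuous: apply (i) at $a$ with $W=\{z\mid\ell(z)<f(a,b)+\varepsilon\}$, where $\varepsilon>0$, and use $\ell\in C_U^*(\mathcal B)$.

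Fix $b_1,\dots,b_n\in B$ and let

$$T=\{(f(a,b_1),\dots,f(a,b_n))\mid a\in A\}.$$

By (iii) with $z_j^*=\mu_j\ell$, this set satisfies the assumption of Lemma 2. In (ii) take $U=V_{\mathcal B}$. By Lemma 1(b), the functional $u^*$ is then a positive multiple of $\ell$, so (1) always holds with $u^*=\ell$. Lemma 2 and (1) now give

$$0\le\sup_{x\in\operatorname{co}T}\ \min_{1\le j\le n}x_j\le\sup_{a\in A}\ \min_{1\le j\le n}f(a,b_j).$$

The last supremum is attained, by upper semicontinuity and compactness. Thus the closed subsets $\{a\in A\mid f(a,b)\ge0\}$, $b\in B$, of $A$ have the finite intersection property, and so they have a common point $\bar a$. This proves (3). The remaining assertions follow because $\ell<0$ on $-\operatorname{int}C_U(\mathcal B)$, by Lemma 1(a). □

*Remark 1* The proof uses (i) for only one admissible $U$, which may be arbitrary, (ii) only for $U=V_{\mathcal B}$, and (iii) only for multiples of $\ell$. It makes no difference whether the inclusion of $U$ in $V_{\mathcal B}$ is required to be strict. Indeed, Lemma 1(b) holds, with the same proof, for every admissible $U$ containing $\ker\ell$, such as $\frac12V_{\mathcal B}$.

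## 3 Applications to other solution concepts

By standard scalarization arguments (cf. [8]), inequality (3) also yields the other two kinds of proper efficiency.

**Corollary 1** *Under the assumptions of Theorem 1, the point $\bar a$ is a Henig globally efficient solution of (VEP). If $\mathcal B$ is bounded, then $\bar a$ is also a superefficient solution.*

*Proof* The cone $H$ is convex and pointed, and $C\setminus\{0\}\subseteq\operatorname{int}H$. By (3), the set $\varphi(\bar a,B)$ does not meet $-H\setminus\{0\}$. This proves the first assertion.

Suppose that $\mathcal B$ is bounded, and let $V$ be a neighborhood of zero. Choose a balanced neighborhood $W$ of zero with $W+W\subseteq V$, and then $\delta>0$ with $\delta\mathcal B\subseteq W$. Put $U=\{w\in W\mid\ell(w)<\delta r\}$.

Let $z\in\operatorname{cone}(\varphi(\bar a,B))\cap(U-C)$, say $z=w-t\beta$ with $w\in U$, $t\ge0$ and $\beta\in\mathcal B$. By (3) we have $0\le\ell(z)<\delta r-tr$. Hence $t<\delta$, so $-t\beta\in W$ and $z\in V$. □

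Corollary 1 contains [4, Theorem 2], and it requires neither $A=B$ nor closedness of the base.

The argument of [4] also applies when the three assumptions are imposed on a single solid convex cone, which need not be a half-space. It then gives the following result on weak solutions, which goes back to [5]. Lemma 1 is not available in this setting, but separation in $Z^n$ can still be avoided: we apply Lemma 2 with coordinates indexed by points of $A$ instead of $B$.

**Theorem 2** *Let $A$ be compact, let $K\subseteq Z$ be a convex cone with nonempty interior, and suppose that $\varphi:A\times B\to Z$ satisfies the following conditions:*

(i) *$\varphi(\cdot,b)$ is $K$-usc for every $b\in B$;*

(ii) *for all $a_1,\dots,a_m\in A$, $\lambda\in\Delta_m$ and $b_1,\dots,b_n\in B$, inequality (1) holds for some $u^*\in K^*\setminus\{0\}$;*

(iii) *inequality (2) holds for all $b_1,\dots,b_n\in B$ and all $z_1^*,\dots,z_n^*\in K^*$ not all zero.*

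*Then there is $\bar a\in A$ with $\varphi(\bar a,B)\cap(-\operatorname{int}K)=\emptyset$.*

*Proof* Fix $e\in\operatorname{int}K$ and put $S=\{u^*\in K^*\mid u^*(e)=1\}$. A functional in $K^*$ that vanishes at $e$ is nonnegative on the neighborhood $K-e$ of zero, and hence is zero. So the functional in (ii) may be taken in $S$.

For $a\in A$, $b\in B$ and $\varepsilon>0$, condition (i) with $W=\varphi(a,b)+\varepsilon e-K$ gives a neighborhood of $a$ whose points $a'$ satisfy

$$u^*(\varphi(a',b))\le u^*(\varphi(a,b))+\varepsilon\quad\text{for all }u^*\in S.\tag{4}$$

Suppose that the conclusion fails. Then for each $a\in A$ there are $b_a\in B$ and $\varepsilon_a>0$ with $\varphi(a,b_a)+3\varepsilon_ae\in-K$. By (4), on some neighborhood of $a$ we have $u^*(\varphi(\cdot,b_a))\le-2\varepsilon_a$ for all $u^*\in S$. Compactness yields $b_1,\dots,b_n\in B$ and $\varepsilon>0$ such that

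$$\min_{1\le j\le n}u^*(\varphi(a,b_j))\le-2\varepsilon\quad\text{for all }a\in A,\ u^*\in S.\tag{5}$$

By (4) and compactness again, there are $a_1,\dots,a_m\in A$ such that every $a\in A$ has an index $i$ with

$$u^*(\varphi(a,b_j))\le u^*(\varphi(a_i,b_j))+\varepsilon\quad\text{for all }u^*\in S,\ 1\le j\le n.\tag{6}$$

Condition (ii) and inequality (5) show that

$$T=\Big\{\big(-u^*(\varphi(a_i,b_j))-2\varepsilon\big)_{i=1}^m\ \Big|\ u^*\in S,\ 1\le j\le n\Big\}\subseteq\mathbb R^m$$

satisfies the assumption of Lemma 2. Some convex combination of points of $T$ therefore has all its coordinates greater than $-\varepsilon/2$. Grouping its terms according to $j$, we obtain $z_1^*,\dots,z_n^*\in K^*$ with $\sum_jz_j^*(e)=1$ and

$$\sum_{j=1}^nz_j^*(\varphi(a_i,b_j))<-\tfrac32\varepsilon\quad\text{for }1\le i\le m.$$

The same convex combination of the inequalities (6) gives $\sum_jz_j^*(\varphi(a,b_j))<-\varepsilon/2$ for every $a\in A$. This contradicts (iii). □

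*Remark 2* Taking $K=C_{U_0}(\mathcal B)$ shows that a Henig efficient solution still exists if conditions (i) and (ii) of Theorem 1 are assumed only for $U=U_0$.

Theorem 2 also gives [4, Theorem 3]. Let $C\ne\{0\}$ be any convex cone, and let $K$ be a pointed convex cone with $C\setminus\{0\}\subseteq\operatorname{int}K$ for which the assumptions of Theorem 2 hold. Then $\bar a$ is a Henig globally efficient solution, with $\operatorname{int}K\cup\{0\}$ as the cone in Definition 1(ii).
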